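# The Outcome of Gradient Projection with Exact Line Search Is Undecidable for Graph Bisection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager and Park proposed exact line search as a way for the gradient projection method to move between valleys of the graph partitioning quadratic program, and they proved that limit points are stationary. In this paper we show that, in exact arithmetic, no computable function of the size of the graph bounds how late such a move can occur. From a counter machine and a small $\delta>0$, we construct a connected unweighted graph on which the following holds for all but a fraction $\delta$ of the starting bisections. If the machine halts, the method terminates at an optimal bisection. If it does not halt, every iterate costs at least $1/\delta$ times the optimum. Hence no algorithm can decide for all graphs whether the method terminates, or estimate its limiting cost within a constant factor, even when the starting bisection is uniformly random.

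**Mathematics Subject Classifications (2020).** 90C52, 90C20, 65Y20, 03D35.

**Key words.** exact line search, gradient projection, graph partitioning, random start, undecidability.

## 1. Introduction

Given an unweighted graph with an even number $n$ of nodes, let $\mathbf A$ be its adjacency matrix plus the identity. We study the problem

$$\min\ f(\mathbf x)=(\mathbf 1-\mathbf x)^\top\mathbf A\mathbf x\quad\text{subject to }\ \mathbf 0\le\mathbf x\le\mathbf 1,\quad \mathbf 1^\top\mathbf x=n/2. \tag{1}$$

A feasible 0/1 vector is called a bisection, and its cost is the number of edges that it cuts. Hager and Krylyuk [11] showed that the optimal value $f^*$ of (1) is attained at a bisection. If $P$ is the Euclidean projection onto the feasible set, then the gradient projection iteration is

$$\mathbf x_{k+1}=P(\mathbf x_k-s_k\nabla f(\mathbf x_k)). \tag{2}$$

The stepsize may be fixed [9], found by backtracking [2, 4], or found by an exact line search [12, 14]:

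$$s_k\in\arg\min_{s\ge0}f(P(\mathbf x_k-s\nabla f(\mathbf x_k))). \tag{3}$$

The curve searched in (3) will be called the arc. Throughout, arithmetic is exact and ties in (3) may be broken in any way. The method *terminates* if its iterates are eventually constant.

Hager and Park [12] showed how to compute the arc for (1). Their reason for using (3) was that a long step can carry the iterates into a distant valley of lower cost. Their convergence theorem states that limit points are stationary, and it leaves open how long one should wait for such a step. An exchange heuristic that accepts only improved bisections stops after fewer than $n^2$ moves, so one might hope for a comparable estimate for (2)–(3).

We show that there is no computable estimate at all. On suitably constructed graphs, the method simulates an arbitrary counter machine while it approaches a poor stationary point, and it moves to an optimal bisection if and only if the machine halts. For a prescribed starting bisection, the limiting cost is either zero or at least almost half the number of edges (Theorem 2). For a uniformly random starting bisection, the simulation takes place with probability as close to 1 as we wish, and the two possible limiting costs differ by as large a factor as we wish (Theorem 1).

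Several lower bounds for descent methods are known. Pairwise exchange for graph partitioning can take exponentially many steps when the edges carry large weights [16], and finding a stationary point of a quadratic on a box is CLS-complete [7]. Gradient descent from a random start can need exponential time to pass the saddle points of a specially designed function [6]. Online gradient descent, where the cost changes at each step, can encode polynomial space computations [5]; see also [19] for the complexity of gradient descent on piecewise quadratic costs. With exact line search, the iterates need not converge even for a smooth convex cost [3]. Here the lower bound exceeds every computable function, the cost is the standard quadratic (1), and the only input is a graph.

Our construction is closest to work on neural networks. Siegelmann and Sontag [17] showed that piecewise linear networks can simulate Turing machines, and Lemma 1 below is a routine version of their idea. Their weight matrices are not symmetric, whereas a Hessian is. Šíma, Orponen and Antti-Poika [18] obtained universality for symmetric networks driven by an external oscillator. In our setting there is no external signal. Its role is played by the line search, through the alternation of steepest descent stepsizes studied by Akaike [1].

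## 2. Undecidability

A *counter machine* consists of a program and an initial configuration. A configuration consists of a state in $\{1,\dots,m\}$ and the values of two nonnegative integer counters. State $m$ is the halting state, and a halting configuration is its own successor. The program assigns to each state $i<m$ one of the counters and one of the following instructions:

- (I) Add 1 to the counter and go to state $j$.
- (T) If the counter is zero, go to state $j$; otherwise subtract 1 and go to state $j'$.

No algorithm decides whether a counter machine halts. This remains true for a suitable fixed program, with the initial configuration as the input [15, Chapter 14].

**THEOREM 1.** *From a counter machine and a rational $\delta\in(0,1/2)$, one can compute a connected unweighted graph with the following property. For at least a fraction $1-\delta$ of the bisections $\mathbf x_0$, every sequence generated by* (2)–(3) *satisfies:*

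(a) *If the machine halts after exactly $t$ steps, then $f(\mathbf x_k)\ge f^*/\delta$ for $k\le 2t+3$, and $\mathbf x_k$ is a fixed optimal bisection for $k\ge 2t+5$.*

(b) *If the machine does not halt, then the iterates converge without terminating, and $f(\mathbf x_k)\ge f^*/\delta$ for all $k$.*

Note that $f^*\ge1$ since the graph is connected. The proof occupies Sections 3–6 and the Appendix. We first record the consequences.

**COROLLARY 1.** *Fix any rule for breaking ties in* (3).

(a) *For none of the following tasks is there an algorithm that succeeds, on every connected graph with an even number of nodes, for at least two thirds of the starting bisections: deciding whether the method terminates, deciding whether it reaches an optimal bisection, and estimating $\lim_k f(\mathbf x_k)$ within a fixed factor $\rho\ge1$.*

(b) *For every computable function $\Phi$ and rational $\delta\in(0,1/2)$, there are infinitely many connected graphs on which, for at least a fraction $1-\delta$ of the starting bisections, the method terminates at an optimal bisection although $f(\mathbf x_k)\ge f^*/\delta$ for all $k\le\Phi(n)$.*

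*Proof.* For (a), we may assume that $\rho$ is an integer. Given a machine, apply Theorem 1 with $\delta<\min\{1/6,\rho^{-2}\}$, and compute $f^*$ by enumeration. A correct answer for a bisection covered by the theorem reveals whether the machine halts; for the third task, we compare the estimate with $\rho f^*$. Run the supposed algorithm on all bisections in parallel. More than half of the runs give the correct verdict, so waiting for a majority would decide the halting problem.

For (b), suppose that only finitely many of the graphs obtained from halting machines satisfy $2t+3\ge\Phi(n)$. Since $\delta<1/2$, each such graph determines $t$. Hence there is a constant $t_0$ such that every halting machine halts within $\max\{t_0,\Phi(n)\}$ steps. This would again decide the halting problem. □

## 3. Computing with Alternating Stepsizes

Let $[\cdot]_+$ denote the componentwise positive part. For a given configuration, let $\sigma_i=1$ if the state is $i$ and $\sigma_i=0$ otherwise. If the counters hold $n_1$ and $n_2$, put $\gamma_1=2^{-n_1}$ and $\gamma_2=2^{-n_2}$. The *code* of the configuration is

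$$\boldsymbol\xi=\mathbf 1+(\sigma_1,\dots,\sigma_m,\gamma_1,\gamma_2,0)\in[1,2]^{m+3}.$$

We write $\boldsymbol\xi_t$ for the code after $t$ steps.

**LEMMA 1.** *From the program, one can compute rational matrices $\mathbf B$ and $\mathbf C$ such that, for every code $\boldsymbol\xi$:*

(a) *$\mathbf B[\mathbf C\boldsymbol\xi]_+$ is the code of the next configuration.*

(b) *The first component of $\mathbf C\boldsymbol\xi$ is $1$, the last is $\sigma_m$, and the last column of $\mathbf B$ is zero.*

*Proof.* The last component of $\boldsymbol\xi$ is 1, so affine functions of the $\sigma_i$ and $\gamma_j$ are linear functions of $\boldsymbol\xi$. For $i<m$, let $\gamma_{(i)}$ be the one of $\gamma_1,\gamma_2$ that belongs to the counter used in state $i$. Choose $\mathbf C$ so that $[\mathbf C\boldsymbol\xi]_+$ lists $1,\sigma_1,\dots,\sigma_m,\gamma_1,\gamma_2$, then

$$\pi_i=[\gamma_{(i)}+\sigma_i-1]_+,\qquad \chi_i=[2\gamma_{(i)}+\sigma_i-2]_+\qquad(i<m),$$

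and finally a second copy of $\sigma_m$. We have $\pi_i=\sigma_i\gamma_{(i)}$. Also, $\chi_i=1$ if the state is $i$ and its counter is zero, and $\chi_i=0$ otherwise.

Let $\mathbf e_i$ and $\mathbf e_{(i)}$ be the unit vectors in the positions of $\sigma_i$ and $\gamma_{(i)}$. The next code is $\boldsymbol\xi$ plus the sum over $i<m$ of

$$\begin{aligned}
&\sigma_i(\mathbf e_j-\mathbf e_i)-\tfrac12\pi_i\mathbf e_{(i)} &&\text{for an instruction (I)},\\
&\chi_i(\mathbf e_j-\mathbf e_i)+(\sigma_i-\chi_i)(\mathbf e_{j'}-\mathbf e_i)+(\pi_i-\chi_i)\mathbf e_{(i)} &&\text{for an instruction (T)}.
\end{aligned}$$

This is a linear function of $[\mathbf C\boldsymbol\xi]_+$ that does not use the last component. □

We now pass the code around a ring of blocks. A symmetric matrix sends a signal backward as well as forward, but a diagonal shift of alternating sign allows the backward signal to be erased.

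**LEMMA 2.** *From the program, one can compute a rational symmetric matrix $\mathbf W$ with $\|\mathbf W\|\le1$ and a rational linear form $h$ with the following property. Suppose that $\mathbf u_0=(\boldsymbol\xi_0,\mathbf 0)$ and*

$$\mathbf u_{k+1}=s_k[(\theta_k\mathbf I+\mathbf W)\mathbf u_k]_+,\qquad s_k>0,\qquad \theta_k\in\begin{cases}[5,7]&k\text{ even},\\ [-9,-7]&k\text{ odd}.\end{cases} \tag{4}$$

*Then $h(\mathbf u_k)>0$ if $k=2t+1$ and $\boldsymbol\xi_t$ is the code of a halting configuration, and $h(\mathbf u_k)=0$ otherwise.*

*Proof.* The vector $\mathbf u$ has blocks $X_0,Y_0,\dots,X_3,Y_3$, with indices taken modulo 4. Each $X_j$ has the size of $\boldsymbol\xi$, and each $Y_j$ has the size of $\mathbf C\boldsymbol\xi$. Let $\omega$ be a positive integer that bounds all components of

$$\mathbf C^\top[\mathbf C\boldsymbol\xi]_++\mathbf B[\mathbf B^\top\boldsymbol\xi]_+\quad\text{and}\quad \mathbf C^\top[\mathbf B^\top\boldsymbol\xi]_+$$

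for $\boldsymbol\xi\in[1,2]^{m+3}$. With $\mathbf J$ a matrix of ones, define

$$\begin{aligned}
(\mathbf W\mathbf u)_{X_j}&=\epsilon\,(\mathbf C^\top Y_j+\mathbf BY_{j-1}-\omega\mathbf JY_{j+1}),\\
(\mathbf W\mathbf u)_{Y_j}&=\epsilon\,(\mathbf CX_j+\mathbf B^\top X_{j+1}-\omega\mathbf J^\top X_{j-1}).
\end{aligned}$$

This matrix is symmetric. Choose the rational $\epsilon>0$ small enough that $\|\mathbf W\|\le1$ and $\epsilon^2\omega\le1$. Let $h$ be the sum of the last components of $Y_0,\dots,Y_3$.

By positive homogeneity, we can ignore the factors $s_k$. Suppose that $X_0$ is a code $\boldsymbol\xi$ and the other blocks vanish. After a step with $\theta\in[5,7]$, we have

$$X_0=\theta\boldsymbol\xi,\qquad Y_0=\epsilon[\mathbf C\boldsymbol\xi]_+,\qquad Y_3=\epsilon[\mathbf B^\top\boldsymbol\xi]_+,$$

and the other blocks vanish. By Lemma 1(b), the value of $h$ is $\epsilon\sigma_m$. In the next step, with $\theta'\in[-9,-7]$, the blocks before the positive part is taken are

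$$\begin{aligned}
X_0&:\ \theta\theta'\boldsymbol\xi+\epsilon^2(\mathbf C^\top[\mathbf C\boldsymbol\xi]_++\mathbf B[\mathbf B^\top\boldsymbol\xi]_+), & Y_0&:\ \epsilon(\theta'[\mathbf C\boldsymbol\xi]_++\theta\,\mathbf C\boldsymbol\xi),\\
X_1&:\ \epsilon^2\mathbf B[\mathbf C\boldsymbol\xi]_+, & Y_1&:\ -\epsilon\omega\theta\,\mathbf J^\top\boldsymbol\xi,\\
X_2&:\ -\epsilon^2\omega\mathbf J[\mathbf B^\top\boldsymbol\xi]_+, & Y_2&:\ \mathbf 0,\\
X_3&:\ \epsilon^2(\mathbf C^\top[\mathbf B^\top\boldsymbol\xi]_+-\omega\mathbf J[\mathbf C\boldsymbol\xi]_+), & Y_3&:\ \epsilon(\theta'[\mathbf B^\top\boldsymbol\xi]_++\theta\,\mathbf B^\top\boldsymbol\xi).
\end{aligned}$$

All of these except $X_1$ are nonpositive. For $X_0$, use $\theta\theta'\le-35$ and $\boldsymbol\xi\ge\mathbf 1$. For $X_3$, use $\mathbf J[\mathbf C\boldsymbol\xi]_+\ge\mathbf 1$. For $Y_0$ and $Y_3$, use $\theta+\theta'\le0$. Thus, after two steps, $X_1$ is a positive multiple of the next code and the other blocks vanish. Since $\mathbf W$ and $h$ are invariant under the shift $j\mapsto j+1$, the lemma follows by induction. □

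## 4. Stepsizes of the Exact Line Search

In this section, we add two variables whose zigzag forces the exact line search to produce (4). Let $N$ be the order of $\mathbf W$, put $\kappa=1000N$, and for $\mathbf w=(\mathbf c,\mathbf u)\in\mathbb R^2\times\mathbb R^N$ define $g(\mathbf w)=g_c(\mathbf c)+g_u(\mathbf u)$, where

$$g_c(\mathbf c)=\tfrac12(\kappa-25)c_1^2+\tfrac12(\kappa+25)c_2^2,\qquad g_u(\mathbf u)=\tfrac12\mathbf u^\top((\kappa+1)\mathbf I-\mathbf W)\mathbf u.$$

Given a rational $\bar{\mathbf u}\in[1,2]^N$, consider the problem

$$\min\ g(\mathbf w)\quad\text{subject to }\ -\bar{\mathbf c}\le\mathbf c\le\bar{\mathbf c},\quad\mathbf 0\le\mathbf u\le\bar{\mathbf u},\qquad \bar{\mathbf c}=\Big(\frac{3\kappa^2}{\kappa-25},\frac{4\kappa^2}{\kappa+25}\Big). \tag{5}$$

**LEMMA 3.** *Apply gradient projection with exact line search to* (5), *starting from any feasible point with $\mathbf c=\bar{\mathbf c}$. Then* (4) *holds for all $k$, and $\mathbf w_k$ tends to $\mathbf 0$ without ever reaching it.*

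*Proof.* Write a positive stepsize as $s=1/(\kappa+\phi)$. Before projection, the gradient step is

$$c_1\mapsto s(\phi+25)c_1,\qquad c_2\mapsto s(\phi-25)c_2,\qquad \mathbf u\mapsto s((\phi-1)\mathbf I+\mathbf W)\mathbf u. \tag{6}$$

Let $\mathbf p_k=\nabla g_c(\mathbf c_k)$ and $\tau_k=\ln|p_{k2}/p_{k1}|$. Thus $\mathbf p_0=\kappa^2(3,4)$ and $25\tanh\tau_0=7$. We prove by induction that both components of $\mathbf p_k$ are nonzero and

$$|\tau_k-(-1)^k\tau_0|\le\frac{1-2^{-k}}{50},\qquad \|\mathbf u_k\|\le\frac{2^{-k}}{200\kappa}\|\mathbf p_k\|. \tag{7}$$

This holds for $k=0$ since $\|\mathbf u_0\|\le2\sqrt N$. Assume that it holds for $k$.

The unconstrained minimizer of $g_c(\mathbf c_k-s\mathbf p_k)$ is $s^*=1/(\kappa+\phi^*)$, where

$$\phi^*=25\,\frac{p_{k2}^2-p_{k1}^2}{\|\mathbf p_k\|^2}=25\tanh\tau_k.$$

By (7), $|\phi^*-7(-1)^k|\le1/2$.

We first check that the bounds on $\mathbf c$ play no role. Put $g_0=9\kappa^4/(2\kappa-50)$. On the rectangle $[-\bar{\mathbf c},\bar{\mathbf c}]$ we have $g_c\le3g_0$, and on its boundary $g_c\ge g_0$. For feasible $\mathbf u$,

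$$0\le g_u(\mathbf u)\le\tfrac12(\kappa+2)\|\mathbf u\|^2\le g_0/2.$$

When $|\phi|\le8$, the linear map (6) has norm at most $33/(\kappa-8)<1/30$. Hence the point of the arc at $s^*$ has cost less than $g_0$. It follows that the projection does not alter the $\mathbf c$ components, either at $s^*$ or at an exact stepsize $s_k$.

Projection onto $[\mathbf 0,\bar{\mathbf u}]$ does not increase norms, so the $\mathbf u$ component of the arc at $s^*$ has norm at most $10s^*\|\mathbf u_k\|$. Comparing the costs at $s_k$ and $s^*$, and using $g_u\ge0$, we obtain

$$\tfrac12(s_k-s^*)^2(\kappa+\phi^*)\|\mathbf p_k\|^2\le\tfrac12(\kappa+2)(10s^*\|\mathbf u_k\|)^2.$$

By (7), $|s_k/s^*-1|\le 11\cdot2^{-k}/(200\kappa)$. In particular $s_k>0$, and $\phi_k=1/s_k-\kappa$ satisfies

$$|\phi_k-\phi^*|=(\kappa+\phi^*)\,|s^*/s_k-1|\le2^{-k}/10. \tag{8}$$

Therefore $|\phi_k-7(-1)^k|\le1$, and $\theta_k=\phi_k-1$ lies in the interval required by (4). The last vector in (6) has norm at most $10s_k\|\mathbf u_k\|<1$, so the upper bounds on $\mathbf u$ are inactive. This gives (4), along with $\|\mathbf w_{k+1}\|\le\|\mathbf w_k\|/30$.

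It remains to prove (7) for $k+1$. By (6), the components of $\mathbf p_{k+1}$ are nonzero and $\tau_{k+1}=\tau_k-2\operatorname{artanh}(\phi_k/25)$. Since $\tau_k=\operatorname{artanh}(\phi^*/25)$, the mean value theorem and (8) yield

$$|\tau_{k+1}+\tau_k|\le\frac{50}{625-64}\,|\phi_k-\phi^*|\le\frac{2^{-k}}{100}.$$

This gives the first inequality. The second follows from $\|\mathbf u_{k+1}\|\le10s_k\|\mathbf u_k\|$ and

$$\|\mathbf p_{k+1}\|^2=s_k^2(625+\phi_k^2-2\phi_k\phi^*)\|\mathbf p_k\|^2\ge(20s_k)^2\|\mathbf p_k\|^2.\qquad\square$$

## 5. Embedding in a Graph

We next treat a prescribed starting bisection. Observe that $\frac14\mathbf 1^\top\mathbf A\mathbf 1$ exceeds half the number of edges.

**THEOREM 2.** *From a counter machine and a rational $\delta\in(0,1)$, one can compute an unweighted graph with $f^*=0$ and a bisection $\mathbf x_0$ such that every sequence generated by* (2)–(3) *satisfies:*

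(a) *If the machine halts after exactly $t$ steps, then $\mathbf x_k$ is a fixed optimal bisection for $k\ge2t+3$, while for $k\le2t+1$,*

$$f(\mathbf x_k)\ge\tfrac14(1-\delta)\,\mathbf 1^\top\mathbf A\mathbf 1. \tag{9}$$

(b) *If the machine does not halt, then the iterates converge without terminating, and* (9) *holds for all $k$.*

From now on we use the variable $\mathbf z=2\mathbf x-\mathbf 1$, so that bisections are $\pm1$ vectors with sum zero. We have

$$f=\tfrac14(\mathbf 1^\top\mathbf A\mathbf 1-\mathbf z^\top\mathbf A\mathbf z),\qquad -\nabla f(\mathbf x)=\mathbf A\mathbf z. \tag{10}$$

Let clip denote componentwise truncation to $[-1,1]$. After a rescaling of $s$, the method maximizes $\mathbf z^\top\mathbf A\mathbf z$ along the arc

$$\operatorname{clip}(\mathbf z_k+s\mathbf A\mathbf z_k-\lambda\mathbf 1),\qquad s\ge0, \tag{11}$$

where $\lambda=\lambda(s)$ is any number for which the components sum to zero [12, (16)]. The arc is bounded and has finitely many affine pieces, so the maximum is attained.

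Two lemmas are needed for Theorem 2. They concern the *weighted iteration* associated with a symmetric matrix $\mathbf E$ and a positive diagonal matrix $\mathbf D$, in which $\boldsymbol\zeta_{k+1}$ is any maximizer of $\boldsymbol\zeta^\top\mathbf E\boldsymbol\zeta$ along the arc $\operatorname{clip}(\boldsymbol\zeta_k+s\mathbf D^{-1}\mathbf E\boldsymbol\zeta_k)$, $s\ge0$.

**LEMMA 4.** *From a counter machine and a rational $\delta\in(0,1)$, one can compute rational $\mathbf D$ and $\mathbf E$, with all entries of $\mathbf E$ positive, and a $\pm1$ vector $\boldsymbol\zeta_0$ with the following property. If the machine halts after exactly $t$ steps, then $\boldsymbol\zeta_k=\mathbf 1$ for $k\ge2t+3$, while for $k\le2t+1$,*

$$\boldsymbol\zeta_k^\top\mathbf E\boldsymbol\zeta_k\le\delta\,\mathbf 1^\top\mathbf E\mathbf 1. \tag{12}$$

*Otherwise, the $\boldsymbol\zeta_k$ converge without terminating, and* (12) *holds for all $k$.*

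*Proof.* In (5), take $\bar{\mathbf u}=(\boldsymbol\xi_0,\mathbf 1)$ and $\mathbf u_0=(\boldsymbol\xi_0,\mathbf 0)$. Then $\mathbf w_0=(\bar{\mathbf c},\mathbf u_0)$ is a vertex of the feasible box. Let $\hat{\mathbf w}$ be the center of the box, and let $\mathbf H$ be the diagonal matrix of half its side lengths. For $\mathbf y=(y_0,\tilde{\mathbf y})\in[-1,1]^{N+3}$, define

$$\mathbf w(\mathbf y)=y_0\hat{\mathbf w}+\mathbf H\tilde{\mathbf y},\qquad G(\mathbf y)=\tfrac12\alpha y_0^2-g(\mathbf w(\mathbf y)),\qquad \mathbf D_0=\operatorname{diag}(1,\mathbf H^2).$$

Choose the integer $\alpha$ so large that $\partial G/\partial y_0>0$ on the facet $y_0=1$. For $\mathbf y$ in this facet, the curve $\mathbf y(s)=\operatorname{clip}(\mathbf y+s\mathbf D_0^{-1}\nabla G(\mathbf y))$ stays in the facet, and $\mathbf w(\mathbf y(s))$ is the gradient projection arc of (5). Let $\eta(\mathbf y)$ be the value of $h$ at the $\mathbf u$ component of $\mathbf w(\mathbf y)$. Note that $G$ is a quadratic form and $\eta$ is a linear form.

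The variable of the weighted iteration is $\boldsymbol\zeta=(\mathbf y,\mathbf y',e,e')$, where $e$ and $e'$ are scalars. Define the symmetric matrix $\mathbf E_0$ by

$$\tfrac12\boldsymbol\zeta^\top\mathbf E_0\boldsymbol\zeta=2G\Big(\frac{\mathbf y-\mathbf y'}2\Big)+(e+e')\,\eta\Big(\frac{\mathbf y-\mathbf y'}2\Big).$$

Let $M_0>0$ be the sum of the absolute values of its entries, and put

$$\Gamma=M_0/\delta,\qquad \mathbf E=\mathbf E_0+\Gamma\mathbf 1\mathbf 1^\top,\qquad\mathbf D=\operatorname{diag}(\mathbf D_0,\mathbf D_0,1,1).$$

The entries of $\mathbf E$ are positive since $\Gamma>M_0$. At a point of the form

$$\boldsymbol\zeta=(\mathbf y,-\mathbf y,1,-1),\qquad y_0=1, \tag{13}$$

we have $\mathbf 1^\top\boldsymbol\zeta=0$, and hence

$$\mathbf E\boldsymbol\zeta=(\nabla G(\mathbf y),-\nabla G(\mathbf y),\eta(\mathbf y),\eta(\mathbf y)),\qquad \boldsymbol\zeta^\top\mathbf E\boldsymbol\zeta\le M_0=\delta\Gamma\le\delta\,\mathbf 1^\top\mathbf E\mathbf 1.$$

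Let $\boldsymbol\zeta_0$ be the point (13) with $\mathbf w(\mathbf y)=\mathbf w_0$.

If $\eta(\mathbf y)=0$, the arc from (13) is $(\mathbf y(s),-\mathbf y(s),1,-1)$, and the objective along it is $2\alpha-4g(\mathbf w(\mathbf y(s)))$. Thus the weighted iteration reproduces the iteration of Lemma 3 as long as $\eta$ vanishes. By Lemmas 2 and 3, this continues forever if the machine does not halt, which proves the last assertion. If the machine halts after exactly $t$ steps, then $\boldsymbol\zeta_k$ has the form (13) for $k\le2t+1$, and $\eta>0$ at $k=2t+1$.

In that case the next arc is $(\mathbf y(s),-\mathbf y(s),1,e'(s))$, where $e'(s)$ increases from $-1$ to $1$. So $\mathbf 1^\top\boldsymbol\zeta$ increases from 0 to 2. The objective is at least $4\Gamma-M_0$ for large $s$, and it is at most $\Gamma+M_0$ wherever $\mathbf 1^\top\boldsymbol\zeta\le1$. Hence $\mathbf 1^\top\boldsymbol\zeta_{2t+2}>1$, and

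$$\mathbf E\boldsymbol\zeta_{2t+2}\ge(\Gamma-M_0)\mathbf 1>\mathbf 0.$$

The arc from $\boldsymbol\zeta_{2t+2}$ is therefore nondecreasing and ends at $\mathbf 1$. Since $\mathbf E$ has positive entries, $\pm\mathbf 1$ are the only maximizers over the cube. We conclude that $\boldsymbol\zeta_k=\mathbf 1$ for $k\ge2t+3$. □

The weights are removed with two standard devices, equitable partitions [8] and voltage graphs [10]. Multiplying $\mathbf D$ or $\mathbf E$ by a positive number does not change the weighted iteration. Given an integer $L\ge2$, we can therefore assume that

$$D_{ii}=\nu_i,\qquad E_{ij}=\nu_i\nu_j\beta_{ij},$$

with integers $\nu_i\ge1$ and $\beta_{ij}\ge L$. Put $\Lambda=\max_i\sum_j\beta_{ij}\nu_j$.

**LEMMA 5.** *For each integer $R\ge1$, one can compute a graph $\mathcal H_R$ and a partition of its nodes into classes $\mathcal V_i$, with sizes proportional to the $\nu_i$, such that its matrix $\mathbf A$ satisfies*

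$$\sum_{w\in\mathcal V_j}a_{vw}=R\,(\mathbf D^{-1}\mathbf E)_{ij}\quad\text{for each }v\in\mathcal V_i. \tag{14}$$

*In particular, the row sums lie in $[LR,\Lambda R]$. The graph has no cycles of length 3 or 4, and for fixed $\mathbf D$ and $\mathbf E$ it has $O(R^5)$ nodes.*

*Proof.* Let class $i$ consist of $\nu_i$ cells, each with $2R\max_{i,j}\beta_{ij}$ nodes. Between any two distinct cells, of classes $i$ and $j$ (possibly equal), place an $R\beta_{ij}$-regular bipartite graph. Inside each cell of class $i$, place an $(R\beta_{ii}-1)$-regular graph. These graphs exist because the cell size is even and exceeds the degrees. Counting the diagonal of $\mathbf A$, the sum in (14) is $R\beta_{ij}\nu_j$, as required.

This graph has $r=O(R)$ nodes and fewer than $r^4$ cycles of length 3 or 4. Orient its edges and label them independently and uniformly with residues modulo $r^4$. The signed sum of the labels around a given cycle vanishes with probability $r^{-4}$. Hence there is a labeling for which no cycle of length 3 or 4 has sum zero.

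The nodes of $\mathcal H_R$ are the pairs $(v,x)$ with $x$ a residue, and $(v,x)$ belongs to the class of $v$. For each edge from $v$ to $w$ with label $l$, join $(v,x)$ to $(w,x+l)$. The node $(v,x)$ has exactly one neighbor above each neighbor of $v$, so (14) is preserved. For the same reason, a cycle of length 3 or 4 would lie above a cycle of the same length with sum zero. □

We now prove Theorem 2. For any $L$ and $R$, take two disjoint copies of $\mathcal H_R$. Given $\boldsymbol\zeta$, let $\mathbf z$ equal $\zeta_i$ on the first copy of $\mathcal V_i$ and $-\zeta_i$ on the second. By (14), $\mathbf A\mathbf z$ is obtained in the same way from $R\,\mathbf D^{-1}\mathbf E\boldsymbol\zeta$. Also, $\mathbf z^\top\mathbf A\mathbf z$ and $\mathbf 1^\top\mathbf A\mathbf 1$ are the same positive multiple of $\boldsymbol\zeta^\top\mathbf E\boldsymbol\zeta$ and $\mathbf 1^\top\mathbf E\mathbf 1$, respectively.

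Since the two copies carry opposite values, we can take $\lambda=0$ along the whole arc (11). Hence the method, started from the bisection that corresponds to $\boldsymbol\zeta_0$, reproduces the weighted iteration. The vector $\boldsymbol\zeta=\mathbf 1$ corresponds to the bisection that separates the two copies, and (12) gives (9) by (10). Theorem 2 now follows from Lemma 4. □

*Remark 1.* If we take $\bar{\mathbf u}=2\cdot\mathbf 1$ in the proof of Lemma 4, then the graph does not depend on the initial configuration, which enters only through a rational starting guess. Hence there is a single graph for which it is undecidable whether the method reaches an optimal bisection from a given rational feasible point.

## 6. Random Starting Bisections

To obtain Theorem 1, we enlarge the graph so that two iterations carry almost every bisection to the starting point of Theorem 2 or its negative. The edges that do the steering must be few compared with the edges of the original graph, since they determine $f^*$. This is possible because, after the first iteration, the original edges at each node still make contributions to the gradient that nearly cancel.

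Let $\delta$ be as in Theorem 1. Apply Lemma 4 with $1/2$ in place of $\delta$, choose $L\ge8/\delta$, and set

$$\ell=(512\Lambda)^2,\qquad b=\ell+2.$$

Let $R\ge\ell^3$ be an integer. The two copies of $\mathcal H_R$ form the *core*. Let $n_0$ be its number of nodes, and let $\mathbf z^*$ be its starting bisection from Theorem 2. We write $z(v)$ for the component of $\mathbf z$ at node $v$, and $\mathcal N(v)$ for the set of neighbors in the core of a core node $v$.

Add two cliques $\mathcal C_+$ and $\mathcal C_-$ of $q$ nodes each, and put $z^*=\pm1$ on $\mathcal C_\pm$. For each core node $v$, do the following:

- Join $v$ to $R$ nodes of the clique on which $\mathbf z^*$ equals $z^*(v)$.
- Join $v$ to a set $\mathcal T(v)$ of $R$ new nodes, called *relays*, and put $z^*=-z^*(v)$ on $\mathcal T(v)$.
- Join each relay in $\mathcal T(v)$ to $\ell$ nodes of the clique on which $\mathbf z^*$ equals $-z^*(v)$.

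No clique node is used more than once. The resulting graph is connected, and $\mathbf z^*$ is a bisection of it. From now on, $\mathbf A$ is the matrix of this graph.

Let $\mathcal I$ be the set of core nodes and relays, and let $M$ be the number of ones in $\mathbf A$ outside the two diagonal blocks of the cliques. Then $M\ge|\mathcal I|>n_0R$, and $M$ does not depend on $q$. We require $q\ge4M$, which provides enough clique nodes for the construction. If $S_\pm(\mathbf z)$ denotes the sum of $\mathbf z$ over $\mathcal C_\pm$, then every feasible $\mathbf z$ satisfies

$$|\mathbf z^\top\mathbf A\mathbf z-S_+^2-S_-^2|\le M,\qquad |S_++S_-|\le M. \tag{15}$$

The restriction of a $\pm1$ vector to the nodes of $\mathcal I$ and their neighbors will be called its *pattern*. The following lemma is proved in the Appendix.

**LEMMA 6.** *For each $R\ge\ell^3$, one can compute a set of patterns, called good and independent of $q$, whose share of all patterns tends to 1 as $R\to\infty$, such that the following holds. Suppose that $\mathbf z$ has a good pattern, $s\ge0$, $\lambda\in\mathbb R$, and $\mathbf z'=\operatorname{clip}(\mathbf z+s\mathbf A\mathbf z-\lambda\mathbf 1)$ satisfies $|\sum_{w\in\mathcal I}z'(w)|\le1$. Then for every core node $v$,*

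$$\Big|\sum_{w\in\mathcal T(v)}z'(w)\Big|\le\frac R8,\qquad \Big|z'(v)+\sum_{w\in\mathcal N(v)}z'(w)\Big|\le\frac R8. \tag{16}$$

**LEMMA 7.** *If the bisection $\mathbf z_0$ has a good pattern and $|S_+(\mathbf z_0)|>3M$, then $\mathbf z_2=\pm\mathbf z^*$.*

*Proof.* Consider the first iteration. By (15), $S_-(\mathbf z_0)$ has the sign opposite to $S_+(\mathbf z_0)$ and magnitude greater than $2M$. Hence $\mathbf A\mathbf z_0$ is at least $2M$ on one clique, at most $-2M$ on the other, and between $-M$ and $M$ on $\mathcal I$. For large $s$, the point (11) equals 1 on the first of these cliques, for otherwise it would equal $-1$ at all nodes outside that clique, and these are more than half of the nodes. Similarly, it equals $-1$ on the second clique. Thus

$$\mathbf z_k^\top\mathbf A\mathbf z_k\ge2q^2-M\quad\text{for }k\ge1.$$

By (15), $S_\pm(\mathbf z_k)^2\ge q^2-2M$, and so

$$|S_\pm(\mathbf z_k)|\ge q-2M/q\ge q-\tfrac12\quad\text{for }k\ge1. \tag{17}$$

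The two sums have opposite signs by (15). Hence the sum of $\mathbf z_1$ over $\mathcal I$ has magnitude at most 1, and $\mathbf z_1$ satisfies (16). Since the method commutes with $\mathbf z\mapsto-\mathbf z$, we may assume that $S_+(\mathbf z_1)>0$. Then, on each clique, the absolute differences between $\mathbf z_1$ and $\mathbf z^*$ add up to at most $1/2$.

Now consider the second iteration, and let $\mathbf d=\mathbf A\mathbf z_1$. By (16) and (17),

$$\begin{aligned}
&z^*(v)d(v)\ge R-\tfrac12-\tfrac14R\ge\tfrac12R&&\text{for core nodes},\\
&z^*(v)d(v)\ge q-\tfrac32\ge\tfrac12R&&\text{for clique nodes},\\
&0<\ell-\tfrac52\le z^*(v)d(v)\le b&&\text{for relays}.
\end{aligned} \tag{18}$$

Since $\mathbf z^*$ is a bisection, the arc equals $\mathbf z^*$ for large $s$. Therefore

$$\mathbf z_2^\top\mathbf A\mathbf z_2\ge\mathbf z^{*\top}\mathbf A\mathbf z^*. \tag{19}$$

Write $\mathbf z_2=\operatorname{clip}(\mathbf z_1+s\mathbf d-\lambda\mathbf 1)$. We claim that

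$$|\lambda|\le bs+\tfrac18. \tag{20}$$

If $\lambda>bs+1/8$, then each relay $w$ decreases by at least $\min\{1/8,\,1+z_1(w)\}\ge(1+z_1(w))/16$. By (16), the total decrease is at least $7n_0R/128>3n_0$. The total increase is at most $2n_0$ on the core and $1/2$ on $\mathcal C_+$, and there is no increase on $\mathcal C_-$. This contradicts the linear constraint. The case $\lambda<-bs-1/8$ is symmetric, so (20) holds.

Suppose that $bs<1/16$. By (18) and (20), each relay moves by at most $1/4$, and no clique node moves away from $\mathbf z^*$ by more than $1/4$. The clique sums thus keep their signs, and by (17), the absolute differences between $\mathbf z_2$ and $\mathbf z^*$ on the two cliques add up to at most 1. Using (16), the edges between relays and cliques contribute at most

$$2\ell\,n_0\Big(\frac R8+\frac R4\Big)+2=\tfrac34\ell n_0R+2$$

to $\mathbf z_2^\top\mathbf A\mathbf z_2$. They contribute $2\ell n_0R$ to $\mathbf z^{*\top}\mathbf A\mathbf z^*$. The contribution of the clique blocks is largest at $\mathbf z^*$, and $\mathbf A$ has at most $(\Lambda+5)n_0R$ other ones. Consequently,

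$$\mathbf z^{*\top}\mathbf A\mathbf z^*-\mathbf z_2^\top\mathbf A\mathbf z_2\ge\big(\tfrac54\ell-2\Lambda-10\big)n_0R-2>0,$$

which contradicts (19).

Hence $bs\ge1/16$. Since $R\ge70b$, (20) gives $sR/2-|\lambda|\ge2$. By (18), $\mathbf z_2$ agrees with $\mathbf z^*$ on the core and the cliques. With these components fixed, the objective is a constant plus the sum over the relays of

$$z(w)^2+2(\ell-1)z^*(w)z(w).$$

Each term has the unique maximizer $z(w)=z^*(w)$ in $[-1,1]$. By (19), $\mathbf z_2=\mathbf z^*$. □

We now prove Theorem 1. Fix $R$, let $q\to\infty$, and let $\mathbf z_0$ be a uniformly random bisection. Its pattern involves a fixed number of nodes, so the distribution of the pattern tends to the uniform one. Also, $S_+(\mathbf z_0)$ takes any given value with probability at most

$$\binom{q}{\lfloor q/2\rfloor}\binom{n-q}{\lfloor (n-q)/2\rfloor}\Big/\binom{n}{n/2}=O(q^{-1/2}).$$

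By Lemma 6, there are $R\ge\ell^3$ and $q\ge4M$ for which at least a fraction $1-\delta$ of the bisections satisfy the hypotheses of Lemma 7. This fraction is computable for each pair $(R,q)$, so a suitable pair can be found by search. For these bisections we may assume, by symmetry, that $\mathbf z_2=\mathbf z^*$.

Consider a feasible $\mathbf z$ that agrees with $\mathbf z^*$ outside the core. Each core node has $R$ outside neighbors with value $1$ and $R$ with value $-1$. Hence $\mathbf A\mathbf z$ is the same on the core as it would be for the core alone, and by (10),

$$f=n_0R+f_{\rm core}, \tag{21}$$

where $f_{\rm core}$ is the cost in the core alone. Outside the core, $\mathbf A\mathbf z$ has the signs of $\mathbf z^*$, so (11) with $\lambda=0$ leaves these components fixed. In the proof of Theorem 2, $\lambda=0$ was valid along every arc, and it therefore remains valid here. Thus $\mathbf z_{k+2}$ consists of $\mathbf z^*$ outside the core and a $k$th iterate of Theorem 2 on the core.

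Next, we show that $f^*=n_0R$. This value is attained by (21), and by [11] it suffices to compare it with the costs of bisections. A bisection that splits a clique cuts at least $q-1\ge n_0R$ edges. Any other bisection puts the cliques on opposite sides, since together they contain more than half of the nodes. It then cuts each of $n_0R$ edge-disjoint paths of the form clique node, core node, relay, clique node.

Finally, whenever the core satisfies (9) with $1/2$ in place of $\delta$, the bound on the row sums in Lemma 5 gives

$$f\ge f_{\rm core}\ge\tfrac18n_0LR\ge f^*/\delta.$$

The same bound holds for $\mathbf x_0$ and $\mathbf x_1$, because the cost is nonincreasing. Parts (a) and (b) now follow from Theorem 2, with the iteration count shifted by two. This proves Theorem 1. □

## 7. Conclusions

The graph of Theorem 1 is obtained from a counter machine in five steps:

1. Encode the program in a symmetric matrix that advances the machine whenever the stepsizes alternate (Lemmas 1 and 2).
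2. Add two variables that make the exact stepsizes alternate (Lemma 3).
3. Add a deep valley that the arc can enter only after the machine has halted (Lemma 4).
4. Replace the weights by regular graphs (Lemma 5).
5. Attach cliques and relays that steer a random bisection to the required starting point (Lemmas 6 and 7).

It follows that the convergence theorem of [12] cannot be supplemented by a computable bound on the number of iterations needed to come within a constant factor of the limiting cost, even for (1) with a random starting bisection. Likewise, no computable stopping test that is always eventually satisfied can guarantee that the cost would not have dropped later by a large factor. This does not conflict with the usual bounds for reaching an approximately stationary point, since our iterates approach a stationary point geometrically for as long as the machine runs.

These are worst-case results. The graphs are very large, and the simulation relies on exact cancellations, so we make no claim about typical graphs or about floating point arithmetic. The degrees also grow with the machine, and we do not know whether Theorem 1 holds for graphs of bounded degree.

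## 8. Appendix: Neighborhood Sums Along the First Arc

Here we prove Lemma 6. Let the components of $\mathbf z$ be independent uniform signs, let $\mathbf d=\mathbf A\mathbf z$, and put

$$\epsilon=8/\sqrt\ell=1/(64\Lambda).$$

For $w\in\mathcal I$, $s\ge0$ and $\lambda\in\mathbb R$, define

$$\psi_w(s,\lambda)=\operatorname{clip}(z(w)+sd(w)-\lambda),\qquad \mu_w(s,\lambda)=\mathbb E\,\psi_w(s,\lambda).$$

The function $\psi_w$ depends only on the pattern of $\mathbf z$. We use the elementary fact that a sum of $k$ independent uniform signs takes any given value with probability at most $k^{-1/2}$. The sets $\mathcal N(v)$ and $\mathcal T(v)$, for $v$ in the core, are called *test sets*. Each has at least $R$ elements.

**LEMMA A1.** *There is a computable set of patterns, whose probability tends to 1 as $R\to\infty$, on which*

$$\Big|\sum_{w\in\mathcal S}\big(\psi_w(s,\lambda)-\mu_w(s,\lambda)\big)\Big|\le\epsilon|\mathcal S| \tag{22}$$

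*for all test sets $\mathcal S$, all $s\ge0$, and all $\lambda$.*

*Proof.* On $\mathcal I$, the components of $\mathbf d$ are integers of magnitude at most $K=(\Lambda+2)R$. For $\sigma=\pm1$ and an integer $j$ with $|j|\le K$, let $I_w^{\sigma j}$ be the indicator of the event that $z(w)=\sigma$ and $d(w)\ge j$.

Let $\mathcal S$ be a test set belonging to $v$. The core has no cycles of length 3 or 4, each relay has one core neighbor, and each clique node has at most one neighbor in $\mathcal I$. Hence the closed neighborhoods of distinct nodes of $\mathcal S$ meet only in $v$. Given $z(v)$, the variables $I_w^{\sigma j}$, $w\in\mathcal S$, are therefore independent. Each $w$ has at least $\ell$ neighbors other than $v$, so conditioning on $z(v)$ changes the mean of $I_w^{\sigma j}$ by at most $\ell^{-1/2}$.

By Hoeffding's inequality [13], a sum of $k$ independent indicators deviates from its mean by more than $ak$ with probability at most $2e^{-2a^2k}$. Thus the inequality

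$$\Big|\sum_{w\in\mathcal S}\big(I_w^{\sigma j}-\mathbb E I_w^{\sigma j}\big)\Big|\le\frac{2|\mathcal S|}{\sqrt\ell} \tag{23}$$

fails with probability at most $2e^{-2R/\ell}$. There are $O(R^6)$ triples $(\mathcal S,\sigma,j)$, and $\ell$ does not depend on $R$. Hence the patterns that satisfy (23) for all triples have probability tending to 1.

For each $\sigma$, the function $x\mapsto1+\operatorname{clip}(\sigma+sx-\lambda)$ is nondecreasing with values in $[0,2]$. It follows that $1+\psi_w(s,\lambda)$ is a combination of the $I_w^{\sigma j}$ whose coefficients are nonnegative, do not depend on $w$, and add up to at most 4. So (23) implies (22). □

The good patterns are those of Lemma A1. Let $\mathbf z$, $s$, $\lambda$ and $\mathbf z'$ be as in Lemma 6, so that $z'(w)=\psi_w(s,\lambda)$ on $\mathcal I$. In the expectations below, $s$ and $\lambda$ are held fixed.

All relays have the same degree, so they have a common mean $\mu=\mu_w(s,\lambda)$. The sum of $\mathbf z'$ over the $n_0R$ relays has magnitude at most $n_0+1$. Adding (22) over the sets $\mathcal T(v)$ gives

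$$|\mu|\le\epsilon+2/R\le2\epsilon.$$

By (22) again, the sum of $\mathbf z'$ over each $\mathcal T(v)$ has magnitude at most $3\epsilon R\le R/8$. This is the first inequality in (16).

The bound on $\mu$ also controls the multiplier. A relay always has $|d(w)|\le b$. If $\lambda\ge bs+5\epsilon$, then

$$\mu\le\mathbb E\operatorname{clip}(z(w)-5\epsilon)=-\tfrac52\epsilon,$$

which is impossible. By symmetry, $|\lambda|\le bs+5\epsilon$.

Now let $w$ be a core node. Since clip is nondecreasing and 1-Lipschitz,

$$\mu_w(s,\lambda)\le5\epsilon+\mathbb E\operatorname{clip}\big(z(w)+s(d(w)+b)\big).$$

Without the shift by $b$, the last expectation would vanish by the symmetry $\mathbf z\mapsto-\mathbf z$. Given $z(w)=\sigma$, the variable $d(w)$ takes each value with probability at most $R^{-1/2}$. Moreover,

$$\sum_{x\in\mathbb Z}\big[\operatorname{clip}(\sigma+s(x+b))-\operatorname{clip}(\sigma+sx)\big]\le2b,$$

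and the terms are nonnegative. Hence $\mu_w\le5\epsilon+2bR^{-1/2}\le6\epsilon$, where we used $R\ge\ell^3$. In the same way, $\mu_w\ge-6\epsilon$. Since $|\mathcal N(v)|\le\Lambda R$, (22) yields

$$\Big|z'(v)+\sum_{w\in\mathcal N(v)}z'(w)\Big|\le1+7\epsilon\Lambda R=1+\frac{7R}{64}\le\frac R8.$$

This is the second inequality in (16), and Lemma 6 is proved. □
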